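# Approximating Markov random fields by sparse directed models: a sharp threshold for Ising models and the exact exponent for Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how well an undirected graphical model $P$ of maximal degree $d\ge3$ can be approximated by a sparse directed model $Q$ on the same $p$ variables. The loss is the Kullback divergence $\mathcal K(P;Q)$. The ordering and the conditional distributions of $Q$ are arbitrary. For Ising models with couplings of either sign bounded by $\beta$, the worst-case error per variable vanishes as the number $k$ of parents grows if and only if $(d-1)\tanh\beta\le1$. Above this threshold, some models stay at divergence $cp$ from every directed model with at most $cp^2$ edges. Strictly below it, the worst-case error is $k^{-\alpha+o(1)}$ with an explicit $\alpha$. We also find the exponent for Gaussian models with a given bound on the condition number, and deduce the worst-case oracle rate of sparse Cholesky estimators.

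**AMS 2000 subject classifications:** Primary 62H12; secondary 60K35, 82B20.

**Keywords and phrases:** Directed graphical models, Cholesky decomposition, Ising model, Kullback divergence, uniqueness threshold.

## 1. Introduction

A common way to simplify a large joint distribution is to order the variables and to predict each of them from a few of its predecessors. For Gaussian vectors, this amounts to using a sparse Cholesky factor of the precision matrix, as in Vecchia's approximation [20]. For discrete variables it gives a Bayesian network, and such networks serve as tractable substitutes for Markov random fields [4].

Verzelen [21] proves that his procedure ChoSelect nearly achieves the best trade-off between the bias and the complexity of such a directed model. He leaves open how the approximation capacity of sparse Cholesky factors compares with that of sparse precision matrices. His technical appendix [22, Sect. 1] looks at the issue numerically: after a random permutation of the variables, an undirected method has the smaller Kullback risk on the denser graphs. This raises two questions. Is a sparse undirected model always close to a sparse directed one? How much can a good ordering help?

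Earlier results are of three kinds. First, exact factorization may require a quadratic number of entries in every ordering (Lipton et al. [12]), but this does not rule out accurate approximations. Second, such approximations exist for particular families, such as graph Laplacians (Kyng and Sachdeva [11]) and Green's matrices of elliptic operators (Schäfer et al. [17]). Guinness [9] shows that the ordering can matter greatly for spatial data. For well-conditioned sparse matrices, the decay estimates of [3, 5] lead to upper bounds.

Third, several algorithmic obstructions are known for spin systems. For antiferromagnetic two-spin systems, approximate counting becomes NP-hard beyond the uniqueness threshold of the regular tree (Sly [18], Sly and Sun [19]). Statistical physics also predicts that sequential samplers guided by belief propagation fail on some random models [7, 16]. These results do not exclude the existence of an accurate sparse directed model, whose ordering and conditional tables might simply be hard to find.

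In this paper, we answer both questions in the worst case over models of bounded degree. Our main result is that, for Ising models with couplings of either sign, the uniqueness threshold is exactly the limit of sparse directed approximation. Beyond it, a quadratic number of edges can be necessary even to reach a small constant error per variable. No complexity assumption is involved. Strictly below the threshold, and for Gaussian models with bounded condition number, we compute the exponent of the error. It is the same for the best and for the worst ordering. To our knowledge, the three lower bounds are new. The upper bounds rest on known correlation decay arguments [5, 23, 24].

Section 2 sets the notation. Sections 3 and 4 state the results for Ising and Gaussian models, and Section 5 discusses their limits. The proofs are in Sections 6 to 8.

## 2. Preliminaries

### 2.1. Directed models and their bias

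Let $X=(X_1,\dots,X_p)$ have distribution $P$. A *model* $m=(m_1,\dots,m_p)$ lists the parent sets of a directed acyclic graph, and $|m|=\sum_i|m_i|$ is its number of edges. A distribution *factorizes according to* $m$ if its density is a product of conditional densities $Q_i(x_i\mid x_{m_i})$.

Among these distributions, $\mathcal K(P;\cdot)$ is minimized by $P_m=\prod_iP(x_i\mid x_{m_i})$. By the chain rule, the bias of $m$ is
$$\mathcal K(P;P_m)=\sum_{i=1}^p I(X_i;X_{<i}\mid X_{m_i}).\tag{1}$$
Here $I$ is the conditional mutual information, and $X_{<i}$ collects the predecessors of $i$ in any ordering compatible with $m$. We set
$$B_k(P):=\frac1p\min_{|m|\le kp}\mathcal K(P;P_m),\qquad 
\overline B_k(P):=\frac1p\max_{\text{orderings}}\ \min_{\max_i|m_i|\le k}\mathcal K(P;P_m).$$
In $B_k$, the ordering is free and only the average number of parents is constrained. In $\overline B_k$, the model must be compatible with an imposed ordering. Thus $B_k\le\overline B_k$. For a class $\mathcal P$, we write $B_k(\mathcal P)$ and $\overline B_k(\mathcal P)$ for the suprema over $P\in\mathcal P$.

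### 2.2. Notations

Throughout, $d\ge3$ and $b:=d-1$. The two classes below contain distributions of all dimensions.

For $\beta>0$, the class $\mathcal I(d,\beta)$ consists of the distributions on $\{\pm1\}^p$ proportional to
$$\exp\Big(\sum_{\{i,j\}\in E}J_{ij}x_ix_j+\sum_ih_ix_i\Big),$$
where the graph has maximal degree at most $d$, $|J_{ij}|\le\beta$ and $h_i\in\mathbb R$. We call the exponent the *energy* and put $\theta:=\tanh\beta$.

For $\kappa>1$, the class $\mathcal G(d,\kappa)$ consists of the centered Gaussian distributions whose precision matrix $\Omega$ has at most $d$ non-zero off-diagonal entries per row and condition number at most $\kappa$. We put $q:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Entropy is denoted by $H$, and the binary entropy function by $h$, both in nats. The letters $L,c,c_1,\dots$ denote positive constants. Unless stated otherwise, they depend only on $(d,\beta)$ or $(d,\kappa)$. The constants $L$ and $c$ may change from line to line.

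### 2.3. Standard results used in the proofs

**(F1)** Let $G$ be a finite connected graph with at least two independent cycles. It has a sequence of finite connected covers whose girth tends to infinity, whose edge expansion is bounded away from zero, and whose deck groups are transitive on each fiber. To obtain them, embed the fundamental group of $G$ with finite index in $SL_2(\mathbb Z)$, reduce modulo large primes, and apply Selberg's theorem [13, Ch. 4].

**(F2)** Every bipartite $d$-regular graph has a signed adjacency matrix of operator norm at most $2\sqrt b$ [14].

**(F3)** Consider an Ising model with non-negative couplings [6, Ch. 3]. Increasing functions are positively correlated (FKG), and their conditional means given some spins are increasing in these spins. With zero field, every product of spins has non-negative mean (Griffiths).

**(F4)** With zero field and all couplings equal to $\beta$, we have $\mathbb E[X_iX_j]\ge\mathbb P_\theta(i\leftrightarrow j)$, where $\mathbb P_\theta$ is bond percolation with parameter $\theta$. This combines the Edwards–Sokal coupling with the comparison inequality for random-cluster measures [8, Ch. 1 and 3].

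## 3. Ising models

### 3.1. Main result

**Theorem 3.1.** *Let $d\ge3$ and $\beta>0$.*

1. *If $(d-1)\tanh\beta\le1$, then $\overline B_k(\mathcal I(d,\beta))\to0$ as $k\to\infty$.*
2. *If $(d-1)\tanh\beta>1$, there is $c>0$ with the following property. For every large enough $p$, some $P\in\mathcal I(d,\beta)$ of dimension $p$, with zero field, satisfies*
$$\mathcal K(P;Q)\ge cp$$
*for every $Q$ on $\{\pm1\}^p$ that factorizes according to a directed acyclic graph with at most $cp^2$ edges.*

**Remark 3.1.** Both orders of magnitude in the second part are optimal. The empty graph has bias at most $p\log2$, and the complete graph has no bias.

**Remark 3.2.** The lower bound applies to any estimator that returns a directed model with at most $cp^2$ edges, whatever the sample size. In contrast, for fixed $d$ and $\beta$, the couplings of a zero-field model can be estimated in polynomial time by undirected methods [10].

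### 3.2. Rate below the threshold

**Theorem 3.2.** *Assume that $b\theta<1$ and let $\alpha:=\log\big(1/(b\theta^2)\big)/\log b$. Then, as $k\to\infty$,*
$$k^{-\alpha-o(1)}\le B_k(\mathcal I(d,\beta))\le\overline B_k(\mathcal I(d,\beta))\le Lk^{-\alpha}.$$

**Remark 3.3.** The exponent exceeds one, and it tends to one at the threshold. The transition is therefore abrupt. The error decays faster than $1/k$ on one side and does not decay on the other.

## 4. Gaussian models

**Theorem 4.1.** *Let $d\ge3$, $\kappa>1$ and*
$$\alpha:=\frac{2}{\log(d-1)}\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
*Then, as $k\to\infty$,*
$$k^{-\alpha-o(1)}\le B_k(\mathcal G(d,\kappa))\le\overline B_k(\mathcal G(d,\kappa))\le Lk^{-\alpha}.$$

**Remark 4.1.** There is no threshold at any finite $\kappa$. However, an error $\epsilon$ per variable requires $\epsilon^{-1/\alpha+o(1)}$ entries per row in the worst case, and $1/\alpha\sim\sqrt\kappa\log(d-1)/4$ for large $\kappa$.

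Given $n$ independent observations and a model with $\max_i|m_i|<n-2$, let $\widehat P_m$ be the Gaussian maximum likelihood estimator in $m$. These are the estimators among which ChoSelect chooses.

**Corollary 4.2.** *With $\alpha$ as in Theorem 4.1, as $n\to\infty$,*
$$\sup_{P\in\mathcal G(d,\kappa)}\ \frac1p\min_m\mathbb E\,\mathcal K(P;\widehat P_m)=n^{-\frac{\alpha}{1+\alpha}+o(1)}.$$
*This holds whether $m$ ranges over the models compatible with the given ordering or over those of all orderings.*

The oracle therefore has a nonparametric worst-case rate, although the target has only $O(p)$ non-zero parameters.

## 5. Discussion

All the lower bounds are worst-case statements, and a good ordering can still help greatly for a particular target. In Theorems 3.2 and 4.1, the dimension of the unfavorable target grows with $k$.

Our example above the threshold uses couplings of both signs. We do not treat directed models with hidden variables, nor the reverse divergence $\mathcal K(Q;P)$. At the threshold itself we prove convergence but do not identify the rate.

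## 6. Proof of the upper bounds

A vertex has at most $3b^R$ other vertices within distance $R$. Each term of (1) is bounded by a constant, so we may assume that $k\ge4$.

### 6.1. Ising models

Pin the values of some spins. For a free spin $i$, write its conditional mean as $\tanh\lambda_i$. A pinned spin has $\lambda=\pm\infty$. Define
$$g_J(\lambda):=\operatorname{artanh}(\tanh J\tanh\lambda),\qquad w_0:=\beta,\qquad w_{r+1}:=g_\beta(bw_r).$$
Since $g_\beta(x)<\theta x$ for $x>0$, the sequence $w_r$ decreases to zero when $b\theta\le1$. Let $\Pi_{ij}$ be the sum of $\theta^{\text{length}}$ over the self-avoiding paths from $i$ to $j$. The next lemma follows from Weitz's recursion [23, 24].

**Lemma 6.1.** *Let $P\in\mathcal I(d,\beta)$ and let $i$ be a free spin.*

*(a) Reversing one pinned spin $j$ changes $\lambda_i$ by at most $(2\beta/\theta)\Pi_{ij}$.*

*(b) Changing pinned spins at distance larger than $R$ from $i$ changes $\lambda_i$ by at most $2dw_R$.*

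*Proof.* Switch $x_i$ from $+1$ to $-1$ on one incident edge at a time. The resulting telescoping product gives
$$\lambda_i=h_i+\sum_{j\sim i}g_{J_{ij}}(\lambda'_j).$$
Each $\lambda'_j$ is computed in a model where $i$ is deleted and the fields of its neighbors are shifted. The shifts do not depend on the pinned values.

We have $|g_J|\le\beta$ and $|g_J'|\le g_\beta'\le\theta$, so (a) follows by induction on the number of vertices.

The function $g_\beta'$ is even and decreasing on $\mathbb R_+$. Hence $|g_J(\lambda)-g_J(\lambda')|\le2g_\beta(|\lambda-\lambda'|/2)$. After the first step of the recursion, the current vertex has at most $b$ neighbors. By induction on $r$, a term $g_J(\lambda'_j)$ changes by at most $2w_r$ when no pinned value changes at distance less than $r$ from $j$. This proves (b). ∎

The divergence between two spin distributions with parameters $\lambda$ and $\lambda'$ is at most $(\lambda-\lambda')^2/2$. Fix any ordering and let $m_i$ be the set of predecessors within distance $R$ of $i$. By (b), each term of (1) is at most $2d^2w_R^2$. This proves the first part of Theorem 3.1.

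Now let $b\theta<1$. The sum of $\Pi_{ij}$ over the vertices $j$ at distance larger than $R$ is at most $L(b\theta)^R$. Add to $m_i$ the $b^R$ remaining predecessors with the largest $\Pi_{ij}$, or all of them if there are fewer. Every omitted predecessor then has $\Pi_{ij}\le L\theta^R$. Revealing these predecessors one at a time and using (a), we get
$$I(X_i;X_{<i}\mid X_{m_i})\le L\sum_{j\text{ omitted}}\Pi_{ij}^2\le L(b\theta^2)^R.$$
Since $|m_i|\le4b^R$, the choice $R=\lfloor\log_b(k/4)\rfloor$ gives the upper bound of Theorem 3.2.

### 6.2. Gaussian models

We use the polynomial argument of [5]. Rescale $\Omega$ so that its spectrum lies in $[1,\kappa]$, and fix an ordering. Let $U$ consist of $i$ and its successors. Extend $z:=\Omega_{UU}^{-1}e_i$ by zeros and set
$$t_i:=\Omega z.\tag{2}$$
On $U$, the vector $t_i$ equals $e_i$. Moreover, $\langle t_i,X\rangle$ is uncorrelated with $X_{<i}$. Thus $t_i$ is the $i$-th row of the Cholesky factor with unit diagonal, and $s_i:=\operatorname{Var}(X_i\mid X_{<i})=z^*\Omega z$.

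Let $f$ be the rescaled Chebyshev polynomial of degree $R$, which satisfies $f(0)=1$ and $|f|\le2q^R$ on $[1,\kappa]$. Put $z':=f(\Omega_{UU})z$. Then $z-z'$ is supported within distance $R-1$ of $i$. Hence $t_i$ agrees with $\Omega z'$ beyond distance $R$, and
$$\|\Omega z'\|^2\le\kappa\,z'^*\Omega z'\le4\kappa q^{2R}s_i.$$
Truncating $t_i$ at distance $R$ therefore multiplies the residual variance by at most $1+4\kappa q^{2R}$. Each term of (1) is then at most $2\kappa q^{2R}$. Taking $R=\lfloor\log_b(k/3)\rfloor$ gives the upper bound of Theorem 4.1.

## 7. Proof of the lower bound above the threshold

We hide in the model a vector $Z$ of very small entropy that is almost a word of a sparse parity-check code. Many spins carry information about $Z$ that their parents do not carry. Since all the spins together carry at most $H(Z)$, most of this information must already be present in the omitted predecessors.

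The contrast between local and global inference is familiar in coding theory [15]. The idea of using the phase of a ferromagnet as a single spin comes from hardness reductions [18, 19].

### 7.1. Main lemma

Let $V$ be a set of $N$ *bits*, split into four classes of equal size. A *check* is a set made of one bit from each class. A family $\mathcal C$ of checks defines the code
$$\Lambda:=\Big\{\omega\in\{\pm1\}^V:\ \prod_{v\in C}\omega_v=1\text{ for all }C\in\mathcal C\Big\}.$$

**Lemma 7.1.** *There is a universal $\delta>0$ such that, for every $\epsilon\in(0,1)$, there is $\eta=\eta(\epsilon)>0$ with the following property. For every large $N$ divisible by four, there is a family of at most $N$ checks, with each bit in at most four of them, such that:*

*(a) $|\Lambda|\le e^{\epsilon N}$.*

*(b) For any bits $u\ne v$, some $\omega\in\Lambda$ has $\omega_u\ne\omega_v$.*

*(c) Every $F\subset V$ with $|F|\le\delta N$ lies in a set $W\ne V$ with the following property. For all $A\subset W$ with $|A|\le\eta N$ and all $v\notin W$, some $\omega\in\Lambda$ equals $1$ on $A$ and $-1$ at $v$.*

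Lemmas 7.1, 7.3 and 7.4 are proved in Section 7.4.

**Lemma 7.2.** *Take a code as in Lemma 7.1. Let $X\sim P$ on $\{\pm1\}^p$ and let $Z=Z(X)\in\{\pm1\}^V$. Give each spin $i$ a scope $\operatorname{sc}(i)\subset V$ of at most four bits, so that the scopes cover $V$. Assume:*

*(S) For each $\omega\in\Lambda$, some $P$-preserving map sends $Z$ to the coordinatewise product $\omega Z$ and fixes every $x_i$ such that $\omega=1$ on $\operatorname{sc}(i)$.*

*(C) There are $\iota>0$ and $V_0\subset V$ with $|V_0|\le\delta N/4$ such that $|\mathbb E[X_iZ_v]|\ge\iota$ for all $i$ and all $v\in\operatorname{sc}(i)\setminus V_0$.*

*Then every model with $|m|\le\delta\eta N^2/64$ satisfies*
$$\mathcal K(P;P_m)\ge\delta\iota^2N/16-H(Z).$$

*Proof.* Call $i$ *heavy* if $|m_i|>\eta N/4$. There are at most $\delta N/16$ heavy spins. Call $i$ *fresh* if there are $v\in\operatorname{sc}(i)\setminus V_0$ and $\omega\in\Lambda$ such that $\omega_v=-1$ and $\omega=1$ on the scopes of all the parents of $i$.

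We claim that at least $\delta N/8$ spins are fresh. Otherwise, the union $F$ of $V_0$ and of the scopes of the heavy and fresh spins has size at most $\delta N$. Take $W$ from Lemma 7.1(c), and let $i$ be the first spin whose scope is not contained in $W$. It is neither heavy nor fresh. The scopes of its parents form a subset of $W$ of size at most $\eta N$. Lemma 7.1(c) then shows that $i$ is fresh, a contradiction.

Let $i$ be fresh, with associated bit $v$. By (S), $\mathbb E[Z_v\mid X_{m_i}]=0$. Pinsker's inequality gives
$$\iota\le\big|\mathbb E\operatorname{Cov}(X_i,Z_v\mid X_{m_i})\big|\le\sqrt{2I(X_i;Z\mid X_{m_i})}.$$
On the other hand, for every $i$,
$$I(X_i;Z\mid X_{m_i})\le I(X_i;X_{<i}\mid X_{m_i})+I(X_i;Z\mid X_{<i}).$$
Sum over $i$. The first terms on the right add up to (1), and the second ones to $I(X;Z)=H(Z)$. ∎

### 7.2. Blocks and links

Each bit will be represented by a ferromagnetic block. Since the ordering may start anywhere, every spin of the block has to be informative.

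**Lemma 7.3.** *Assume that $b\theta>1$. There is $c_0\in(0,1]$, and there are finite graphs $\Gamma$ of maximal degree at most $d$ with arbitrarily large sets $\mathcal T$ of leaves, such that the following holds. Let $\mu$ be the zero-field model on $\Gamma$ with couplings $\beta$, and let $\xi:=|\mathcal T|^{-1}\sum_{t\in\mathcal T}x_t$. Then $\mathbb E_\mu[x_i\xi]\ge c_0$ for every vertex $i$ of $\Gamma$.*

Each check will be represented by many weak links. Condition (S) requires these links to have exact symmetries.

**Lemma 7.4.** *For $0<\tau\le\beta$, there is a zero-field pairwise energy, called a link, on four terminals $y_1,\dots,y_4$ and sixteen new spins. Its couplings are bounded by $\beta$. Terminals have degree two in the link and new spins have degree three. Each new spin $w$ has a scope $\operatorname{sc}(w)\subset\{1,2,3,4\}$, and:*

*(a) If $\omega\in\{\pm1\}^4$ has product one, the map $y\mapsto\omega y$ extends, by a signed permutation of the new spins, to a symmetry of the energy. This symmetry fixes $w$ whenever $\omega=1$ on $\operatorname{sc}(w)$.*

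*(b) Summing over the new spins gives a factor proportional to $\exp(Jy_1y_2y_3y_4)$, where $J=j_0\tau^4+O(\tau^6)$ and $j_0>0$.*

*(c) $\mathbb E[w\mid y]=\tau\sum_l\gamma_{w,l}\,y_l+O(\tau^3)$, where $\gamma_{w,l}\ne0$ for $l\in\operatorname{sc}(w)$.*

*The numbers $j_0$ and $\gamma_{w,l}$ depend only on $\beta$.*

### 7.3. Proof of the second part of Theorem 3.1

Let $\tau$ be small. It is fixed at the end, and the constants in $O(\cdot)$ depend only on $d$ and $\beta$. Put $M:=\lceil\tau^{-7}\rceil$, so that
$$JM\asymp\tau^{-3},\qquad J^2M\asymp\tau.$$
Take the code of Lemma 7.1 with $\epsilon=\tau^3$. Take $\Gamma$ from Lemma 7.3, so large that $4M$ independent uniform draws from $\mathcal T$ are distinct with probability at least $e^{-J^2M}$.

For each bit $v$, take a copy of $\Gamma$ with couplings $\beta$, and denote its leaf average by $\xi_v$. For each check, add $M$ links whose $l$-th terminal is a leaf in the block of the $l$-th bit. Each leaf is used at most once, and the leaves are chosen in Step 1. This defines a zero-field distribution $P\in\mathcal I(d,\beta)$.

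Let $Z_v$ be the sign of $\xi_v$, with ties broken by a fixed spin of the block. The spins of block $v$ have scope $\{v\}$, and the spins of a link have the scopes given by Lemma 7.4. Given $\omega\in\Lambda$, multiply each block $v$ by $\omega_v$ and apply Lemma 7.4(a) to every link. This proves (S).

**Step 1: comparison with a mean-field model.** Write $\xi_C:=\prod_{v\in C}\xi_v$. Let $\nu$ be the marginal distribution of the blocks under $P$, and define
$$\nu_0\propto\exp\Big(JM\sum_{C}\xi_C\Big)\mu^{\otimes V},\qquad \Delta:=J\sum_{\text{links}}y_1y_2y_3y_4-JM\sum_C\xi_C.$$
By Lemma 7.4(b), $\nu\propto e^\Delta\nu_0$. The function $\psi(s):=\log\mathbb E_{\nu_0}e^{s\Delta}$ is convex, so
$$\mathcal K(\nu;\nu_0)=\psi'(1)-\psi(1)\le\psi(2)-2\psi(1)\le\psi(2)-2\mathbb E_{\nu_0}\Delta.$$

In each block, independently, choose the leaves uniformly without replacement. For a fixed spin configuration, $\Delta$ has mean zero over this choice. With replacement, Hoeffding's lemma would bound the mean of $e^{2\Delta}$ by $e^{2J^2MN}$. Conditioning on distinct leaves costs a factor of at most $e^{J^2MN}$. By Jensen's inequality, some choice of leaves satisfies
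$$\mathcal K(\nu;\nu_0)\le3J^2MN=O(\tau)N.\tag{3}$$
We fix such a choice.

**Step 2: the entropy of $Z$.** Call a check *bad* if $\xi_C<c_0^2/8$, and let $N_{\rm bad}$ count the bad checks.

Under $\mu$, the variable $\xi$ is symmetric and $\mathbb E\xi^2\ge c_0$. Hence $\mu(\xi\ge\sqrt{c_0/2})\ge c_0/4$. Under $\mu^{\otimes V}$, take independent copies $\xi'_v$ of the $\xi_v$ and set $\xi^\star_v:=\max(|\xi_v|,\xi'_v)$. The distribution of $\xi_v^\star$ is at most three times that of $\xi_v$.

If all the $\xi'_v$ are at least $\sqrt{c_0/2}$, then $\xi_C^\star\ge\max(\xi_C,c_0^2/4)$ for every check. Consequently,
$$\Big(\frac{c_0}{4}\Big)^N\mathbb E_{\mu^{\otimes V}}\exp\Big(JM\sum_C\xi_C+\frac{JMc_0^2}{8}N_{\rm bad}\Big)\le3^N\,\mathbb E_{\mu^{\otimes V}}\exp\Big(JM\sum_C\xi_C\Big).$$
In other words, $\mathbb E_{\nu_0}\exp(JMc_0^2N_{\rm bad}/8)\le(12/c_0)^N$. The inequality $\mathbb E_\nu f\le\mathcal K(\nu;\nu_0)+\log\mathbb E_{\nu_0}e^f$ and (3) yield
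$$\mathbb E_\nu N_{\rm bad}=O(\tau^3)N.\tag{4}$$

Every check violated by $Z$ is bad, and the set of violated checks determines the coset of $\Lambda$ containing $Z$. By subadditivity of entropy and concavity of $h$,
$$H(Z)\le\log|\Lambda|+Nh\big(O(\tau^3)\big)=O\big(\tau^3\log(1/\tau)\big)N.\tag{5}$$

**Step 3: condition (C).** Let $\mu_g\propto e^{g\xi}\mu$. By (F3), the function $g\mapsto\mathbb E_{\mu_g}x_i$ is odd and non-decreasing. Expanding $e^\xi$ and using Griffiths' inequality, we get
$$\mathbb E_{\mu_1}x_i\ge\mathbb E_\mu[x_i\xi]/e\ge c_0/3.$$

Condition on the blocks of three of the four classes. The remaining blocks are then independent under both $\nu$ and $\nu_0$. Under $\nu_0$, block $v$ has distribution $\mu_{g_v}$, where
$$g_v:=JM\sum_{C\ni v}\ \prod_{u\in C\setminus\{v\}}\xi_u.$$
Let $D_v$ be the mean, under $\nu$, of the divergence of the conditional distribution of block $v$ from $\mu_{g_v}$. Let $\pi_v$ be the probability under $\nu$ that $v$ lies in a bad check. The chain rule, (3) and (4) give
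$$\sum_vD_v\le4\mathcal K(\nu;\nu_0)=O(\tau)N,\qquad\sum_v\pi_v=O(\tau^3)N.$$

Let $V_0$ consist of the bits that lie in no check or satisfy $3\pi_v+\sqrt{2D_v}>c_0/6$. At most $\log_2|\Lambda|$ bits lie in no check. Hence $|V_0|=O(\tau)N\le\delta N/4$ for small $\tau$.

Take $v\notin V_0$. When no check containing $v$ is bad, $g_v\xi_v\ge JMc_0^2/8\ge1$ for small $\tau$. In that case $|g_v|\ge1$ and $\operatorname{sign}g_v=Z_v$. By Pinsker's inequality, every spin $i$ of block $v$ satisfies
$$\mathbb E[X_iZ_v]\ge\mathbb E[X_i\operatorname{sign}g_v]-2\pi_v\ge\frac{c_0}{3}(1-\pi_v)-\sqrt{2D_v}-2\pi_v\ge\frac{c_0}{6}.\tag{6}$$

Next, let $w$ be a new spin of a link whose $l$-th bit is $v$, with $l\in\operatorname{sc}(w)$. For $l'\ne l$, Lemma 7.1(b) and the symmetries defined above give $\mathbb E[y_{l'}Z_v]=0$. Given its terminals, $w$ is independent of the blocks. Lemma 7.4(c) therefore gives
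$$\mathbb E[wZ_v]=\tau\gamma_{w,l}\,\mathbb E[y_lZ_v]+O(\tau^3).$$
Together with (6), this proves (C) with $\iota=c\tau$ for small $\tau$.

**Conclusion.** By Lemma 7.2 and (5), every model with $|m|\le\delta\eta N^2/64$ has bias at least
$$\big[c\tau^2-L\tau^3\log(1/\tau)\big]N.$$
Fix $\tau$ small enough for the preceding steps and for this bracket to be positive. Then $\eta$, $M$ and $\Gamma$ depend only on $d$ and $\beta$.

Given $p$, let $N$ be the largest multiple of four with $(|\Gamma|+16M)N\le p$. Complete the construction to dimension $p$ with isolated spins of empty scope. Since $N\asymp p$, the theorem follows. ∎

### 7.4. Technical lemmas

*Proof of Lemma 7.1.* Put $N':=N/4$. A *layer* is a family of $N'$ checks obtained by listing each class in an independent uniform order and grouping the bits of equal rank. Start from four independent layers, and let $\Lambda_0$ be their code.

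Fix the numbers $n_1,\dots,n_4$ of minus signs of $\omega$ in the four classes, and let $K:=\max_l\binom{N'}{n_l}$. There are at most $K^4$ such vectors. Conditioning on the orders of the three other classes shows that each of them satisfies a layer with probability at most $1/K$. Hence $\mathbb E|\Lambda_0|\le(N'+1)^4$.

Take a set $Y$ of $s\le N'/2$ checks and reveal its $4s$ entries successively. Each repeats an earlier bit with conditional probability at most $2s/N'$. The probability that some set of $s$ checks covers fewer than $11s/4$ bits is thus at most
$$\binom Ns2^{4s}(2s/N')^{5s/4}\le\big[L(s/N)^{1/4}\big]^s,$$
with $L$ universal. For a small universal $\delta_0$, these bounds sum to at most $1/2$ over $1\le s\le\delta_0N$.

Write $\partial Y$ for the set of bits covered exactly once by $Y$, and $\oplus Y$ for the set of those covered an odd number of times. If $Y$ covers at least $11|Y|/4$ bits, then $|\partial Y|\ge 11|Y|/2-4|Y|$. We can therefore fix the layers so that $|\Lambda_0|\le4(N'+1)^4$ and
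$$|\partial Y|\ge3|Y|/2\qquad\text{whenever }|Y|\le\delta_0N.\tag{7}$$

The system is square, so the linear map $Y\mapsto\oplus Y$ has a kernel of size $|\Lambda_0|$. For $\eta\le1/4$, at most $|\Lambda_0|e^{Nh(2\eta)}$ sets satisfy $|\oplus Y|\le2\eta N$. Delete each check independently with probability $\epsilon/4$. A set with more than $\delta_0N/2$ checks survives with probability at most $e^{-\epsilon\delta_0N/8}$.

Choose $\eta$ with $h(2\eta)<\epsilon\delta_0/8$. For large $N$, some deletion of at most $\epsilon N/2$ checks leaves a family in which
$$|\oplus Y|\le2\eta N\ \Longrightarrow\ |Y|\le\delta_0N/2.\tag{8}$$
Each deletion at most doubles the code, which proves (a). By (7) and (8), no set $\oplus Y$ has exactly two elements. This gives (b) by linear duality.

For (c), we use a closure argument from proof complexity (see for instance [1]). Set $\delta:=\min(\delta_0/4,1/10)$. Let $Y_0$ be a largest set of checks such that $|Y_0|\le\delta_0N$ and $|\partial Y_0\setminus F|\le|Y_0|$. By (7), $|Y_0|\le2|F|\le\delta_0N/2$. Let $W$ be the union of $F$ and of the checks of $Y_0$. Then $|W|\le9|F|<N$.

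Suppose that (c) fails for some $A$ and $v$. By duality, some $Y$ satisfies $v\in\oplus Y\subset A\cup\{v\}$. By (8), $|Y\cup Y_0|\le\delta_0N$. Since $v\notin W$, we have $Y\not\subset Y_0$.

A bit of $\partial(Y\cup Y_0)\setminus F$ either belongs to $\partial Y_0\setminus F$, or belongs to $\oplus Y$ and lies outside $W$. In the second case it equals $v$. Hence
$$|\partial(Y\cup Y_0)\setminus F|\le|Y_0|+1\le|Y\cup Y_0|,$$
which contradicts the maximality of $Y_0$. ∎

*Proof of Lemma 7.3.* Choose $\theta_1<\theta$ and an integer $\ell$ with $b^\ell\theta_1^{\ell+1}>1$. Take a connected $d$-regular graph of girth larger than $2\ell$. Subdivide one edge and attach a leaf to the new vertex. Call the result $G$. Let $\Gamma$ range over the covers of $G$ given by (F1), and let $\mathcal T$ be the fiber of the leaf.

In the universal cover, a path made of $\ell$ original edges crosses at most one subdivided edge. Exploring $\theta_1$-percolation by steps of $\ell$ original edges thus gives a multitype branching process with bounded offspring numbers. Their means are all at least $b^\ell\theta_1^{\ell+1}>1$, so the process survives with positive probability. Hence every vertex lies in an infinite cluster with probability at least some $c_1>0$.

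We now use the sprinkling argument of Alon et al. [2]. Fix $R$ and let the girth be large. With probability at least $c_1/2$, the $\theta_1$-clusters of size at least $R$ cover at least $c_1|\Gamma|/2$ vertices.

By expansion and Menger's theorem, two disjoint sets of at least $c_1|\Gamma|/6$ vertices are joined by at least $c_2|\Gamma|$ edge-disjoint paths. At least half of these paths have length at most $d/c_2$. Open additional edges independently with probability $\theta-\theta_1$. The two sets then remain disconnected with probability at most $e^{-c_3|\Gamma|}$, where $c_3$ does not depend on $R$.

The large clusters can be split into two groups in at most $2^{|\Gamma|/R}$ ways. Taking $R>1/c_3$, a union bound shows that, for large $\Gamma$, $\theta$-percolation has a cluster of size at least $c_1|\Gamma|/6$ with probability at least $c_1/4$.

It follows that some vertex $i_0$ satisfies $\sum_j\mathbb P_\theta(i_0\leftrightarrow j)\ge c_4|\Gamma|$. So does every vertex in its fiber. Each vertex of $\Gamma$ lies within distance $|G|$ of that fiber and of $\mathcal T$. If $i$ is within this distance of $i_0$, and $j$ of $t$, Harris' inequality gives
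$$\mathbb P_\theta(i\leftrightarrow t)\ge\theta^{2|G|}\,\mathbb P_\theta(i_0\leftrightarrow j).$$
Each leaf $t$ is within this distance of a bounded number of vertices $j$. Therefore $\sum_{t\in\mathcal T}\mathbb P_\theta(i\leftrightarrow t)\ge c_0|\mathcal T|$ for every $i$, and (F4) concludes. ∎

*Proof of Lemma 7.4.* A *cell* has spins $u_1,\dots,u_4,a_1,\dots,a_4$ and energy
$$\beta\big[(u_1+u_2)(a_1+a_2)+(u_3+u_4)(a_3+a_4)+a_1a_3-a_2a_4\big].$$
The link consists of two cells, indexed by $s=\pm1$. Cell $s$ is joined to the terminals by
$$\tau\,(y_1u_1+s\,y_2u_2+y_3u_3-s\,y_4u_4).$$
The scope is $\{1,2\}$ for $u_1,u_2$, it is $\{3,4\}$ for $u_3,u_4$, and it is $\{1,2,3,4\}$ for the $a_j$.

The sign vectors with product one are generated by the three vectors below, which act as follows.

- $(-,-,-,-)$ reverses every spin.
- $(+,+,-,-)$ reverses $u_3,u_4$ and sends $(a_1,a_2,a_3,a_4)$ to $(a_2,a_1,-a_4,-a_3)$, in both cells.
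- $(+,-,+,-)$ exchanges the two cells.

Each map preserves the energy. The second fixes $u_1,u_2$, and its composition with the first fixes $u_3,u_4$. This proves (a).

Let $\langle\cdot\rangle$ denote the mean in an isolated cell. Put $A:=(a_1+a_2)/2$, $A':=(a_3+a_4)/2$ and $\chi:=\tanh2\beta$. Given the $a_j$, the $u_l$ are independent with means $\chi A,\chi A,\chi A',\chi A'$.

The pair $(A^2,A'^2)\in\{0,1\}^2$ has weight $(\cosh2\beta)^{2A^2+2A'^2}$, multiplied by $\cosh2\beta$ when $A^2\ne A'^2$. Hence $\operatorname{Cov}(A^2,A'^2)<0$. By the second symmetry, $u_1,u_2$ are uncorrelated with $u_3,u_4$. The joint cumulant of $u_1,\dots,u_4$ is therefore $\chi^4\operatorname{Cov}(A^2,A'^2)$.

By (a), the sum over the new spins depends only on $y_1y_2y_3y_4$. Expanding its logarithm in $\tau$ gives (b), with $j_0=-2\chi^4\operatorname{Cov}(A^2,A'^2)$.

Finally, $\mathbb E[w\mid y]$ is odd in $\tau$, and its first-order coefficients are $\gamma_{w,l}=\pm\langle wu_l\rangle$. Up to sign and relabeling, those with $l\in\operatorname{sc}(w)$ are
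$$\langle u_1^2\rangle=1,\quad\langle u_2u_1\rangle=\chi^2\langle A^2\rangle,\quad\langle a_1u_1\rangle=\chi\langle A^2\rangle,\quad\langle a_1u_3\rangle=\chi^2\langle(1-A^2)A'^2\rangle.$$
All are positive, which proves (c). ∎

## 8. Proofs of the lower bounds on the rates

### 8.1. Main lemma

On an expander of large girth, every ordering leaves many pairs of early vertices joined by a long path of late vertices.

**Lemma 8.1.** *Fix an integer $D\ge1$ and $\epsilon\in(0,1)$. There is $c_*=c_*(d,\epsilon)>0$ such that, for every large $r$, there are bipartite $d$-regular graphs of arbitrarily large girth with the following property. Let $p$ be the number of vertices. For every model with $|m|\le c_*pb^r/r^2$ and every compatible ordering, at least $c_*pb^r/r^2$ pairs $(i,j)$ satisfy:*

1. *$j$ precedes $i$ and $j\notin m_i$;*
2. *the geodesic from $j$ to $i$ has length at most $(1+\epsilon)r$, and its interior vertices come after $i$;*
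3. *at most $\epsilon r$ vertices of this geodesic lie within distance $D$ of a predecessor of $i$.*

*Proof.* Take the covers of $K_{d,d}$ given by (F1), and let $(v_t)$ be the stationary lazy random walk. Its transition matrix is positive semidefinite. By Cheeger's inequality, its second eigenvalue is at most some $\gamma=\gamma(d)<1$.

Let $S$ consist of the first $\lceil ap/r\rceil$ vertices, where $a\in(0,1)$ is chosen below. For large $p$, the ratio $\rho:=|S|/p$ lies in $[a/r,2a/r]$. The $t$-step transition matrix restricted to $S$ has norm at most $\rho+\gamma^t$. Hence, for $t_1\le\dots\le t_l$,
$$\mathbb P(v_{t_1},\dots,v_{t_l}\in S)\le\rho\prod_{j<l}\big(\rho+\gamma^{t_{j+1}-t_j}\big),\qquad\mathbb P(v_{t_1},v_{t_2}\in S)\ge\rho^2.\tag{9}$$

Let $\sigma:=(d-2)/(2d)$ be the speed of the lazy walk on the $d$-regular tree. Take three consecutive time windows, of lengths $n_1$, $n_2$ and $n_1$, where
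$$n_1:=\lfloor\epsilon r/(6\sigma)\rfloor,\qquad n_2:=\lceil(1+\epsilon/3)r/\sigma\rceil.$$
Let $N_1,N_2,N_3$ count the visits to $S$ in these windows. Put $x:=\rho n_1$, which is of order $a\epsilon$. Summing (9) gives, as $r\to\infty$,
$$\mathbb E[N_1N_3]\ge x^2,\qquad\mathbb E[(N_1N_3)^2]\le L_1x^2,\qquad\mathbb E[N_1N_2N_3]\le\rho n_2x^2+o(1),$$
where $L_1$ depends only on $d$. Choose $a$ so that $\rho n_2\le1/(2L_1)$. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb P(N_1N_3>0,\ N_2=0)\ge x^2/(2L_1)-o(1).$$

When the girth is large, the walk behaves as on the tree during these windows. With probability $1-o(1)$, all the distances between a position in the first window and one in the third lie in $[r,(1+\epsilon)r]$. This follows from the exponential concentration of the distance and a union bound. Moreover, the expected time spent within distance $D$ of $S$ is bounded in $r$. This time is therefore at most $\epsilon r$ with probability $1-o(1)$.

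Suppose that these three events occur. Consider the last visit to $S$ in the first window and the first visit in the third. The geodesic between these two vertices is contained in the trace of the walk between the two visits. If $i$ denotes the later of the two in the ordering, the pair satisfies conditions 2 and 3.

Given $v_s$ and the distance from $v_s$ to $v_t$, the vertex $v_t$ is uniform on the corresponding sphere. A fixed pair at distance at least $r$ is thus produced with probability at most $2n_1^2/(pb^r)$. Hence, for a suitable $c_*$, at least $2c_*pb^r/r^2$ pairs satisfy conditions 2 and 3. At most half of them are edges of $m$. ∎

In the next two subsections, we place a distribution on these graphs and prove that
$$\mathcal K(P;P_m)\ge c\sum_{(i,j)}\omega_{ij}^2,\qquad|\omega_{ij}|\ge c^{1+\epsilon r}\zeta_D^{(1+\epsilon)r},\tag{10}$$
for some numbers $\omega_{ij}$ indexed by the pairs of Lemma 8.1. Here $c$ does not depend on $D$ or $\epsilon$. As $D\to\infty$, the number $\zeta_D$ tends to $\zeta=\theta$ in the Ising case and to $\zeta=q/\sqrt b$ in the Gaussian case.

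This is enough to conclude. Given $k$, take the smallest large $r$ with $c_*b^r/r^2\ge k$, so that $r\sim\log_bk$. For the class $\mathcal P$ under study, (10) gives
$$\liminf_{k\to\infty}\frac{\log B_k(\mathcal P)}{\log k}\ge\frac{\log\big(b\,c^{2\epsilon}\zeta_D^{2(1+\epsilon)}\big)}{\log b}.$$
As $\epsilon\to0$ and $D\to\infty$, the right side tends to $\log(b\zeta^2)/\log b=-\alpha$.

### 8.2. Proof of the lower bound of Theorem 3.2

Take zero field and all couplings equal to $\beta$. Fix $i$ and condition on an arbitrary value of $X_{m_i}$. Let $f:=\mathbb E[X_i\mid X_{<i}]$. For a predecessor $j$, put
$$C_j:=\operatorname{Cov}(X_i,X_j)=\operatorname{Cov}(f,X_j).$$
Since $b\theta<1$, Lemma 6.1(a) bounds the absolute row sums of the conditional covariance matrix by $L$. Therefore
$$\sum_jC_j^2=\operatorname{Cov}\Big(f,\sum_jC_jX_j\Big)\le\Big(L\operatorname{Var}(f)\sum_jC_j^2\Big)^{1/2}.$$
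By Pinsker's inequality, the information between $X_i$ and $X_{<i}$ is at least $\operatorname{Var}(f)/2\ge c\sum_jC_j^2$. Thus the first inequality of (10) holds when $\omega_{ij}$ is the minimum of $|C_j|$ over the values of $X_{m_i}$.

Let $j=v_0,\dots,v_\ell=i$ be the geodesic of a pair of Lemma 8.1. Pin in addition all the spins at distance larger than $D$ from it. By (F3) and the law of total covariance, $C_j$ is at least the mean of the resulting covariance.

For large girth, the free spins now form a forest, so the spins along the geodesic form a Markov chain. The covariance of its endpoints is
$$\operatorname{Var}(X_j)\prod_{a=1}^\ell\frac{\tanh(\lambda_a+\beta)-\tanh(\lambda_a-\beta)}2,$$
where $\tanh\lambda_a$ is the mean of $X_{v_a}$ when the edge $v_{a-1}v_a$ is removed. The field is zero, so $|\lambda_a|\le d\beta$. The variance and all the factors are thus bounded below by a constant.

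Suppose that no predecessor of $i$ lies within distance $D$ of $v_a$. Reversing all the pinned spins changes $\lambda_a$ into $-\lambda_a$, so Lemma 6.1(b) gives $|\lambda_a|\le dw_D$. The corresponding factor is then at least some $\zeta_D$, with $\zeta_D\to\theta$. By condition 3, this applies to all but $\epsilon r$ factors, and (10) follows. ∎

### 8.3. Proof of the lower bound of Theorem 4.1

Let $A$ be a signed adjacency matrix given by (F2), and set
$$\Omega:=\lambda I_p-A,\qquad\lambda:=\sqrt b\,(q+q^{-1})=2\sqrt b\,\frac{\kappa+1}{\kappa-1}.$$
Its condition number is at most $\kappa$.

Let $\omega_{ij}$ be the $j$-th entry of the row $t_i$ in (2). The ratio $\operatorname{Var}(X_i\mid X_{m_i})/s_i$ is at most $\kappa$. It is also at least $1+\kappa^{-1}\sum_j\omega_{ij}^2$, where $j$ runs over the omitted predecessors. Taking logarithms gives the first inequality of (10).

Expand $\Omega_{UU}^{-1}$ in a Neumann series. Then $-\omega_{ij}$ is a sum over the walks from $j$ to $i$ that stay in $U$ after their first vertex. A walk of length $\ell$ contributes $\lambda^{-\ell}$ times the product of its signs.

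The total contribution of length $\ell$ is at most $(2\sqrt b/\lambda)^\ell$ in absolute value. For fixed $r$ and $D$, the walks of length at least half the girth are therefore negligible when the girth is large. All the shorter walks have the sign of the geodesic $j=v_0,v_1,\dots,i$, so we may keep only some of them.

Follow the geodesic. At each $v_a$ with no predecessor of $i$ within distance $D$, insert an arbitrary closed walk of length at most $D$ that avoids $v_{a-1}$. Different insertions give different walks, as one sees by cutting at the last visit to each $v_a$.

Such a vertex contributes the factor $\zeta_D:=\lambda^{-1}\sum\lambda^{-\text{length}}$, where the sum is over the closed walks of length at most $D$ at the root of the $b$-ary tree. As $D\to\infty$, $\zeta_D$ increases to the smaller solution of $\zeta=1/(\lambda-b\zeta)$, which is $q/\sqrt b$. The other vertices contribute $\lambda^{-1}$. For large girth, we obtain
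$$|\omega_{ij}|\ge\tfrac12\lambda^{-\epsilon r}\zeta_D^{(1+\epsilon)r},$$
which proves (10). ∎

### 8.4. Proof of Corollary 4.2

By Proposition 4.1 and Corollary 4.2 of [21],
$$\mathbb E\,\mathcal K(P;\widehat P_m)=\mathcal K(P;P_m)+\sum_iR_i,\qquad\frac{x_i}2\le R_i\le x_i+\frac{x_i^2}2,\qquad x_i:=\frac{|m_i|+1}{n-|m_i|-2}.$$
Take $k=\lfloor n^{1/(1+\alpha)}\rfloor$. In any ordering, Theorem 4.1 provides a model with risk at most $Lp(k^{-\alpha}+k/n)$ for large $n$.

Conversely, choose $P$ with $B_k(P)\ge k^{-\alpha-o(1)}$. A model with $|m|\le kp$ has risk at least $pB_k(P)$. Any other model has risk at least $kp/(2n)$. ∎

## References

[1] Alekhnovich, M., Hirsch, E. A., and Itsykson, D. (2005). Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas. *J. Automat. Reason.* **35**.

[2] Alon, N., Benjamini, I., and Stacey, A. (2004). Percolation on finite graphs and isoperimetric inequalities. *Ann. Probab.* **32**.

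[3] Benzi, M. and Tůma, M. (2000). Orderings for factorized sparse approximate inverse preconditioners. *SIAM J. Sci. Comput.* **21**.

[4] Cressie, N. and Davidson, J. L. (1998). Image analysis with partially ordered Markov models. *Comput. Statist. Data Anal.* **29**.

[5] Demko, S., Moss, W. F., and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43**.

[6] Friedli, S. and Velenik, Y. (2017). *Statistical Mechanics of Lattice Systems.* Cambridge University Press.

[7] Ghio, D., Dandi, Y., Krzakala, F., and Zdeborová, L. (2024). Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *Proc. Natl. Acad. Sci. USA* **121**.

[8] Grimmett, G. (2006). *The Random-Cluster Model.* Springer.

[9] Guinness, J. (2018). Permutation and grouping methods for sharpening Gaussian process approximations. *Technometrics* **60**.

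[10] Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *Proc. FOCS*.

[11] Kyng, R. and Sachdeva, S. (2016). Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *Proc. FOCS*.

[12] Lipton, R. J., Rose, D. J., and Tarjan, R. E. (1979). Generalized nested dissection. *SIAM J. Numer. Anal.* **16**.

[13] Lubotzky, A. (1994). *Discrete Groups, Expanding Graphs and Invariant Measures.* Birkhäuser.

[14] Marcus, A. W., Spielman, D. A., and Srivastava, N. (2015). Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.* **182**.

[15] Méasson, C., Montanari, A., and Urbanke, R. (2008). Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inf. Theory* **54**.

[16] Ricci-Tersenghi, F. and Semerjian, G. (2009). On the cavity method for decimated random constraint satisfaction problems and the analysis of belief propagation guided decimation algorithms. *J. Stat. Mech.*, P09001.

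[17] Schäfer, F., Katzfuss, M., and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.* **43**.

[18] Sly, A. (2010). Computational transition at the uniqueness threshold. *Proc. FOCS*.

[19] Sly, A. and Sun, N. (2014). Counting in two-spin models on $d$-regular graphs. *Ann. Probab.* **42**.

[20] Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. *J. Roy. Statist. Soc. Ser. B* **50**.

[21] Verzelen, N. (2010). Adaptive estimation of covariance matrices via Cholesky decomposition. *Electron. J. Stat.* **4**. arXiv:1010.1445.

[22] Verzelen, N. (2010). Technical appendix to "Adaptive estimation of covariance matrices via Cholesky decomposition".

[23] Weitz, D. (2006). Counting independent sets up to the tree threshold. *Proc. STOC*.

[24] Zhang, J., Liang, H., and Bai, F. (2011). Approximating partition functions of the two-state spin system. *Inform. Process. Lett.* **111**.
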